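\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\AAP}{\mathrm{AAP}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\PE}{\mathrm{PE}}

\title{\LARGE\bf Exact Estimation under Finite Excitation for LRE with Almost Periodic Perturbations and Asymptotically Almost Periodic Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the excitation of a linear regression equation (LRE) dies out while the perturbation persists, averaging no longer removes the perturbation. This paper shows how the parameters can still be found exactly. Let the perturbation be almost periodic, with unknown and possibly infinitely many frequencies, and uncorrelated with the regressor. Let the regressor be an almost periodic signal plus a vanishing one. Then a nonlinear law built from convex problems converges to the true parameters under finite excitation, which is necessary even without perturbations. In contrast, a law that is linear in the output and converges for all such perturbations exists only under persistent excitation. For smooth vanishing regressors, the new law without its correlation term attains the minimax rate for quasi-periodic perturbations of finite smoothness. The law stores the whole record. Given $n$ samples with independent regressor values, a randomized law with $O(n^2)$ real registers also converges almost surely. Under an excitation and a correlation condition, an adaptive observer is obtained that is asymptotically exact under almost periodic measurement noise if the state matrix has no eigenvalues on the imaginary axis.
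\end{abstract}

\section{Preliminaries}

All input and data signals are continuous on $[0,\infty)$.

{\bf Definition 1.} \emph{A regressor $\varphi(t)\in\R^n$ is finitely exciting ($\varphi\in\FE$) if $\int_0^T\varphi\varphi^\T ds>0$ for some $T$. Equivalently, $\varphi^\T v\not\equiv0$ for all $v\ne0$. It is persistently exciting ($\varphi\in\PE$) if $\int_t^{t+T}\varphi\varphi^\T ds\ge\alpha I_n$ for some $T,\alpha>0$ and all $t\ge0$.}

{\bf Definition 2.} \emph{A signal $f$ is almost periodic ($f\in\AP$) if it is a uniform limit of finite sums of sinusoids of arbitrary frequencies. It is vanishing ($f\in C_0$) if $f(t)\to0$. The sums of these two kinds of signals form the class $\AAP=\AP+C_0$ of asymptotically almost periodic signals.}

\textbf{Notation.} $|\cdot|$ is the Euclidean norm, $|v|_\Phi^2=v^\T\Phi v$, $\|f\|_{[a,b]}=\max_{[a,b]}|f|$ and $\|f\|=\sup_{t\ge0}|f(t)|$. The estimation error is $\tilde\theta=\hat\theta-\theta$.

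A scalar or vector signal $f\in\AP$ has a unique almost periodic extension to $\R$, with the same supremum. The following facts are classical \cite{cord}.
\begin{enumerate}
\item[\textbf{F1.}] $f$ is uniformly continuous. For each $\epsilon>0$, every sufficiently long interval contains an integer $\epsilon$-\emph{almost period} $\tau$, that is, $\|f-f(\cdot+\tau)\|\le\epsilon$. Hence $\AP\cap C_0=\{0\}$.
\item[\textbf{F2.}] The translates of $f$ form a precompact set in the uniform norm.
\item[\textbf{F3.}] The mean $\M\{f\}=\lim_{T\to\infty}T^{-1}\int_a^{a+T}f\,ds$ exists uniformly in $a$, and $\M\{|f|^2\}>0$ unless $f\equiv0$.
\end{enumerate}

\section{Introduction}

Many adaptive observers and controllers rest on the estimation of a constant vector $\theta\in\R^n$ from the LRE
\begin{equation}\label{lre}
y(t)=\varphi^\T(t)\theta+w(t),
\end{equation}
in which the scalar output $y$ and the bounded regressor $\varphi$ are measured and the perturbation $w$ is not. For $w\equiv0$ the condition $\varphi\in\FE$ is necessary and sufficient. It is exploited by concurrent learning \cite{cl} and by versions of dynamic regressor extension and mixing (DREM) \cite{drem,wang}. For a persistent $w$, the closest results are as follows.
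\begin{enumerate}
\item[\textbf{P1.}] Glushchenko and Lastochkin \cite{gl} average the instantaneous DREM estimates. A component of $\tilde\theta$ tends to zero if the corresponding perturbation \emph{after mixing} and its weighted primitive are bounded.
\item[\textbf{P2.}] Correlation between $\varphi$ and $w$ is handled by instrumental variables \cite{gliv} and by annihilators \cite{glann,gl26}. The laws of \cite{glann,gl26} need $\varphi\in\PE$ and reach an arbitrarily small neighborhood of $\theta$.
\item[\textbf{P3.}] A perturbation with finitely many harmonics can be modeled and identified \cite{pyrkin,he}. In the regulator of \cite{li} the number of harmonics is identified too, but it is still finite.
\end{enumerate}

Theorem 2 of \cite{gl} aims at exact estimation under $\varphi\in\FE$, and Remark 2 there interprets the averaging condition as the absence of common frequencies. However, consider the example of \cite[Sec.~VI-B]{gl}:
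\begin{equation}\label{ex}
\varphi(t)=\begin{bmatrix}e^{-t}&1\end{bmatrix}^\T,\quad w(t)=\sin t+0.2\sin0.1t.
\end{equation}
These signals share no frequency, and yet only $\theta_2$ is recovered. The information about $\theta_1$ lies in a short initial interval, where there is nothing to average. This raises the question of whether finite excitation and uncorrelatedness of the \emph{original} signals are enough for exact estimation.

The answer is affirmative for $\varphi\in\AAP$ and $w\in\AP$ (Theorem 1). The spectrum of $w$ is unknown and may be infinite or dense. The law uses late data, which may carry no excitation, to reconstruct the values that $w$ took while the excitation was present. Laws that are linear in $y$, including those of \textbf{P1--P2}, cannot do this, and some restriction on the regressor is unavoidable (Theorem 2). Theorem 3 gives convergence rates, with matching lower bounds for vanishing regressors. Theorem 4 gives a randomized law of fixed order, and Theorem 5 treats state observation.

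Several ideas are borrowed. Fitting a reproducing filter by convex programming, and comparing it with an ideal filter through commutativity, is the method of Juditsky and Nemirovski for denoising under random noise \cite{jn}. See \cite{ostr} for its current state. Lev, Peled and Peres \cite{lpp} use almost periods to recover an almost periodic sequence from an infinite record with random noise. The observer predicts by analogues in the manner of Lorenz \cite{lorenz}. The contribution here is to separate such a signal from an unknown regression term, with an error gain that does not depend on the signal, and to determine when and how fast this can be done.

\section{Problem Statement}

Let $\zeta(t)\in\R^n$ be a bounded measured instrument. The main choices are $\zeta=\varphi$ and $\zeta=0$. Define
\begin{equation*}
\begin{gathered}
G(t)=\frac1t\int_0^t\zeta\varphi^\T ds,\qquad h(t)=\frac1t\int_0^t\zeta y\,ds,\\
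\beta_w(t)=\Big|\frac1t\int_0^t\zeta w\,ds\Big|=|h(t)-G(t)\theta|.
\end{gathered}
\end{equation*}
The conditions on the perturbation are:
\begin{enumerate}
\item[\textbf{C1.}] $w\in\AP$;
\item[\textbf{C2.}] $\beta_w(t)\to0$ as $t\to\infty$.
\end{enumerate}
For $\zeta=\varphi\in\AAP$, \textbf{C2} holds if $w$ and the almost periodic part of $\varphi$ have no common frequency. For $\zeta=0$ it is void.

The condition on the regressor is that every direction missed by averaging contains a transient:
\begin{enumerate}
\item[\textbf{E.}] If $v\ne0$ and $\liminf_{t\to\infty}|G(t)v|=0$, then $\varphi^\T v=a+g$ with $a\in\AP$, $g\in C_0$ and $g\not\equiv0$.
\end{enumerate}

A \emph{law} is any map from the restrictions of $y,\varphi,\zeta$ to $[0,t]$ to an estimate $\hat\theta(t)$. Except in Theorem 4, laws are deterministic. The goal is a single law for which \textbf{C1}, \textbf{C2} and \textbf{E} imply
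\begin{equation}\label{goal}
\lim_{t\to\infty}|\tilde\theta(t)|=0.
\end{equation}

{\bf Proposition 1.} \emph{(i) If $\zeta=\varphi\in\AAP$, then \textbf{E} is equivalent to $\varphi\in\FE$. (ii) If $\zeta=\varphi\in\PE$, then \textbf{E} holds. (iii) If $\varphi,\zeta\in\AAP$ and \textbf{E} fails, then no law ensures \eqref{goal} for all $\theta$ and all $w$ meeting \textbf{C1--C2}.}

\emph{All proofs are collected in Appendix.}

\section{Main Result}

Fix $t$, put $T=t/4$, and write $G=G(t)$, $h=h(t)$. For an integer $\ell\in[1,T]$ and $s\in[0,3T]$ define
\begin{equation}\label{ext}
\begin{gathered}
z(s)=y(s)-y(s+\ell),\quad\psi(s)=\varphi(s)-\varphi(s+\ell),\\
\Phi=\int_0^\ell e^{-s}\psi(s)\psi^\T(s)\,ds+\ell\,G^\T G.
\end{gathered}
\end{equation}
Choose the least $\ell$ for which
\begin{equation}\label{test}
\Phi\ge\ell^{-1}I_n+900\,\psi(s)\psi^\T(s)\quad\forall s\in[\ell,3T].
\end{equation}
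This inequality can be checked from $\varphi$ and $\zeta$. If no such $\ell$ exists, put $\hat\theta(t)=0$.

Let $\mathcal M[a,b]$ be the set of signed measures on $[a,b]$ of total variation at most $2$. A measure acts as the filter
\begin{equation*}
(\mu f)(s)=\int f(s+\tau)\,d\mu(\tau).
\end{equation*}

{\bf Theorem 1.} \emph{Put $\hat\theta(t)=\vartheta_{\lceil t\rceil}$, where $\vartheta_0=0$ and}
\begin{equation}\label{law}
\begin{aligned}
r_j&=z-\psi^\T\vartheta_j,\\
\mu_j&\in\mathop{\rm arg\,min}_{\mu\in\mathcal M[\ell,T]}\|r_j-\mu r_j\|_{[\ell,2T]},\\
\vartheta_{j+1}&=\Phi^{-1}\Big[\int_0^\ell e^{-s}\psi\,(z-\mu_jr_j)\,ds+\ell\,G^\T h\Big].
\end{aligned}
\end{equation}
\emph{If \textbf{E} holds, there are an integer $\ell_*$ and numbers $t_*\ge4\ell_*$ and $c$, depending only on $\varphi$ and $\zeta$, with the following properties.}
\begin{enumerate}
\item[\textbf{S1)}] \emph{For all $\theta$, all continuous $w$ and all $t\ge t_*$,}
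\begin{equation}\label{oracle}
|\tilde\theta(t)|\le c\big(\varepsilon_w(t)+\beta_w(t)+2^{-t}|\theta|\big),
\end{equation}
\emph{where}
\begin{equation*}
\varepsilon_w(t)=\min_{\mu\in\mathcal M[\ell_*,t/4]}\|w-\mu w\|_{[0,3t/4]}.
\end{equation*}
\item[\textbf{S2)}] \emph{If \textbf{C1--C2} hold, then \eqref{goal} holds. In particular, for $\zeta=\varphi\in\AAP$ finite excitation is necessary and sufficient for exact estimation.}
\item[\textbf{S3)}] \emph{If $w=w_0+w_1$, where $w_0$ meets \textbf{C1--C2} and $w_1$ is bounded, then}
\begin{equation*}
\limsup_{t\to\infty}|\tilde\theta(t)|\le c\,(3+\|\zeta\|)\|w_1\|.
\end{equation*}
\end{enumerate}

The law works as follows. By \eqref{test}, a parameter error has little effect on the residual $r_j$ after time $\ell$. The second line of \eqref{law} uses this part of the record to learn how the perturbation is expressed through its own later values. It is a convex problem, and its minimum exists by weak-$*$ compactness. The learned filter then reconstructs the perturbation on $[0,\ell]$. The third line subtracts the reconstruction and solves a least squares problem. Each pass halves the error, up to a term set by $\beta_w$ and by the best filter that could be designed with full knowledge of $w$.

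{\bf Remark 1.} \emph{Theorem 1 holds along each trajectory, so $\varphi$ may depend on $w$ through feedback or noisy measurements.}

Call a law \emph{linear} if, for fixed $\varphi$ and $\zeta$, it has the form $\hat\theta(t)=L_ty+b_t$ with a bounded linear map $L_t:C[0,t]\to\R^n$. This covers gradient, least squares, instrumental variable and DREM laws with any gains that depend on time and the regressor, with or without averaging.

{\bf Theorem 2.}
\begin{enumerate}
\item[\textbf{S1)}] \emph{If $\varphi^\T v\in C_0$ for some $v\ne0$, then no linear law ensures \eqref{goal} for all $\theta$ and all $w$ meeting \textbf{C1--C2}. For $\zeta=\varphi\in\AAP$, such a linear law exists if and only if $\varphi\in\PE$.}
\item[\textbf{S2)}] \emph{Even for $n=1$ and $\zeta=\varphi$, no single law ensures \eqref{goal} for all bounded $\varphi\in\FE$, all $\theta$ and all $w$ meeting \textbf{C1--C2}.}
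\end{enumerate}

Thus no retuning of the law of \cite{gl} makes it exact for the regressor \eqref{ex} and all admissible perturbations. Also, \textbf{E} cannot be replaced by $\varphi\in\FE$ for arbitrary bounded regressors.

To describe the speed of convergence, let $\mathcal H_k$ be the set of sums of at most $k$ sinusoids. No bounds on their amplitudes, frequencies or frequency separation are imposed. For integers $d\ge2$ and $m\ge1$, let $\mathcal Q_{d,m}$ consist of the quasi-periodic signals $f(\omega t)$, where $\omega\in\R^d$, $\max_i|\omega_i|\ge1$, and $f\in C^m(\R^d)$ is $\Z^d$-periodic with all partial derivatives of orders $0,\dots,m$ bounded by one. No Diophantine condition is placed on $\omega$.

{\bf Theorem 3.} \emph{Let \textbf{E} hold and $t\ge t_*$. Then:}
\begin{enumerate}
\item[\textbf{S1)}] \emph{$\varepsilon_w(t)=0$ for $w\in\mathcal H_k$ and $t\ge8\cdot900^k\ell_*$.}
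\item[\textbf{S2)}] \emph{$\varepsilon_w(t)\le c_1t^{-m/(d-1)}$ for $w\in\mathcal Q_{d,m}$, where $c_1$ depends only on $d,m,\ell_*$.}
\end{enumerate}
\emph{Conversely, let $\varphi\in C_0\cap\FE$ and $\zeta=0$, so that \textbf{E} holds and $\beta_w\equiv0$. Then:}
\begin{enumerate}
\item[\textbf{S3)}] \emph{For every $\Gamma>0$ there is $c_2>0$ such that, for all large $k$ and all $t\le e^{c_2k}$, no law guarantees}
\begin{equation}\label{gain}
|\tilde\theta(t)|\le\tfrac14+\Gamma\|w_1\|
\end{equation}
\emph{for all $|\theta|\le1$ and all $w=w_0+w_1$ with $w_0\in\mathcal H_k$.}
\item[\textbf{S4)}] \emph{If $\varphi$ has bounded continuous derivatives up to order $m$, there is $c_3>0$ such that every law satisfies}
\begin{equation*}
\sup_{|\theta|\le1,\;w\in\mathcal Q_{d,m}}|\tilde\theta(t)|\ge c_3t^{-m/(d-1)},\quad t\ge1.
\end{equation*}
\end{enumerate}

In the setting of S4, the law \eqref{law} therefore attains the minimax rate without knowing $d$, $m$ or $\omega$. In the setting of S3, the bound $\varepsilon_{w_0+w_1}\le\varepsilon_{w_0}+3\|w_1\|$ shows that it meets \eqref{gain} with $\Gamma=3c$ after a time exponential in $k$. Every law with a fixed noise gain needs such a time, although the bases of the two exponentials differ.

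The law \eqref{law} stores the whole record. With randomization, a fixed number of registers is enough for convergence. Suppose that, as in \cite{cl}, the samples $y(s_i),\varphi(s_i)$ are stored at instants $s_1,\dots,s_n<t_1$. Put $t_{k+1}=(3k+3)t_k$. Draw, independently and uniformly,
\begin{equation*}
\tau_k\in[t_k,2t_k],\quad\sigma_{kj}\in[3jt_k,(3j+1)t_k],\quad1\le j\le k.
\end{equation*}
With $r=y-\varphi^\T\vartheta$ and $D_kr=r-r(\cdot+\tau_k)$, define
\begin{equation}\label{Q}
\begin{aligned}
Q_k(\vartheta)={}&\sum_{i=1}^n|D_kr(s_i)|^2+\frac1k\sum_{j=1}^k|D_kr(\sigma_{kj})|^2\\
&+|h(t_{k+1})-G(t_{k+1})\vartheta|^2+\frac{1+|\vartheta|^2}{k}.
\end{aligned}
\end{equation}
The coefficients of this quadratic function are accumulated during $[t_k,t_{k+1}]$. The intervals $(\sigma_{kj},\sigma_{kj}+\tau_k)$ are disjoint, so only one extra sample is held at a time. Let $\hat\theta(t)$ be the minimizer of that completed $Q_k$ whose minimum is the smallest so far. This takes $O(n^2)$ real registers, including the clock.

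{\bf Theorem 4.} \emph{Let $\varphi(s_1),\dots,\varphi(s_n)$ be linearly independent. Let $\varphi^\T v\in C_0$ whenever $\liminf|G(t)v|=0$, as is the case for $\zeta=\varphi\in\AAP$. If \textbf{C1--C2} hold and the signals do not depend on the random draws, then the law based on \eqref{Q} ensures \eqref{goal} with probability one.}

\section{Application to state observation}

Consider the class of systems studied in \cite{gl}:
\begin{equation}\label{plant}
\dot x=Ax+\phi(y,u)+F(y,u)\theta,\quad y=Cx+\delta.
\end{equation}
Here $A,C$ and the continuous maps $\phi,F$ are known, $(A,C)$ is detectable, and the measurement noise $\delta\in\AP$ is unknown. It is assumed that the solution exists for all $t\ge0$ and that $F(y,u)$ is bounded along it. The observer of \cite{gl} has an ultimate state error bound proportional to $\|\delta\|$. The aim now is to remove this error.

Choose $K$ so that $A_K=A-KC$ is Hurwitz. The filters are those of \cite{gl}, with zero initial conditions:
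\begin{equation*}
\dot\chi=A_K\chi+Ky+\phi(y,u),\quad\dot\Omega=A_K\Omega+F(y,u).
\end{equation*}
The signal $e=\chi+\Omega\theta-x$ obeys $\dot e=A_Ke+K\delta$. This equation has the almost periodic solution $e_a(t)=\int_0^\infty e^{A_Ks}K\delta(t-s)\,ds$. Put $\nu=\delta-Ce_a\in\AP$. Then, for a constant vector $\eta$,
\begin{equation}\label{par}
\begin{aligned}
x&=\chi+\Omega\theta+e^{A_Kt}\eta-e_a,\\
y-C\chi&=C\Omega\theta+Ce^{A_Kt}\eta+\nu,\\
\dot e_a&=Ae_a+K\nu.
\end{aligned}
\end{equation}

Multiplying the second line by a constant row $\mathcal L$ gives an LRE with $w=\mathcal L\nu$. Its regressor $\varphi$ consists of the entries of $\mathcal LC\Omega$ and a basis of the span of the entries of $\mathcal LCe^{A_Kt}$. Apply \eqref{law} to it, and let $\hat\theta$ be the part of the estimate that corresponds to $\theta$.

Let $\Pi_-,\Pi_0,\Pi_+$ be the spectral projectors of $A$ for eigenvalues with negative, zero and positive real parts. At time $t$ compute
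\begin{equation}\label{obs}
\begin{aligned}
\hat\nu(s)&=y(s)-C\chi(s)-C\Omega(s)\hat\theta(t),\quad s\le t,\\
\tau&\in\mathop{\rm arg\,min}_{t/8\le\sigma\le t/4}\|\hat\nu-\hat\nu(\cdot+\sigma)\|_{[t/4,3t/4]},\\
\hat e(t)&=\int_0^\tau e^{As}\Pi_-K\hat\nu(t-s)\,ds\\
&\quad-\int_0^\tau e^{-As}\Pi_+K\hat\nu(t-\tau+s)\,ds,\\
\hat x(t)&=\chi(t)+\Omega(t)\hat\theta(t)-\hat e(t).
\end{aligned}
\end{equation}

{\bf Theorem 5.}
\begin{enumerate}
\item[\textbf{S1)}] \emph{If the above LRE meets \textbf{E} and \textbf{C2}, then $\hat\theta\to\theta$ and $(I-\Pi_0)(\hat x-x)\to0$. In particular, $\hat x-x\to0$ if $A$ has no eigenvalues on the imaginary axis.}
\item[\textbf{S2)}] \emph{If $\Pi_+\ne0$, then even for $\phi=0$ and $F=0$ no observer $\hat x(t)=L_ty+b_t$ with bounded linear $L_t$ ensures $\hat x-x\to0$ for all $x(0)$ and all $\delta\in\AP$.}
\end{enumerate}

{\bf Remark 2.} \emph{If the eigenvalues on the imaginary axis are semisimple, no observer can recover $\Pi_0x$ for all $\delta\in\AP$. Indeed, adding $e^{At}\Pi_0\xi$ to $x$ and subtracting the almost periodic signal $Ce^{At}\Pi_0\xi$ from $\delta$ changes neither $y$ nor $\nu$.}

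\section{Examples}

The examples are analytical. No numerical simulations are reported.

\subsection{Estimation with a vanishing regressor entry}

For \eqref{ex} take $\zeta=\varphi$. Condition \textbf{E} holds by Proposition 1, $\beta_w(t)=O(1/t)$, and $\varepsilon_w(t)=0$ for large $t$ by Theorem 3. Hence both parameter errors are $O(1/t)$. Both still tend to zero if $w=\sum_jj^{-2}\sin q_jt$, where $q_j$ runs through all positive rationals.

\subsection{Closed-loop estimation from one pulse}

Let
\begin{equation*}
\dot x=ax+bu+\delta_1,\quad y=x+\delta_2,\quad u=u_0-k_0y,
\end{equation*}
where $b\ne0$, $a-bk_0<0$, $\delta_1,\delta_2\in\AP$, and $u_0\not\equiv0$ is continuous with compact support. Then
\begin{equation*}
y(t+1)-y(t)=a\int_t^{t+1}y\,ds+b\int_t^{t+1}u\,ds+w(t)
\end{equation*}
with $w\in\AP$. This LRE is available with a unit delay. Both regressor entries may be correlated with $w$, a case excluded in \cite{glann,gl26}.

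The vanishing part $x_v$ of $x$ obeys $\dot x_v=(a-bk_0)x_v+bu_0$. It is not a multiple of $u_0$, since otherwise $u_0$ would be zero or an exponential. So the vanishing parts of $y$ and $u$ are linearly independent. The same holds for their moving integrals, because a signal with zero moving integral is periodic. Thus \textbf{E} holds with $\zeta=0$, and the estimates converge to $a$ and $b$.

\subsection{State observation}

The plant of \cite[Sec.~VI-C]{gl} has
\begin{equation*}
A=\begin{bmatrix}0&1\\0&a\end{bmatrix},\quad F=\begin{bmatrix}0\\b\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},
\end{equation*}
with $a<0$ and $b\ne0$. Take $\mathcal L=1$ and a constant $\zeta\ne0$. Since $C\Omega\to b/\det A_K\ne0$, condition \textbf{E} holds. Let $p\ne0$ be a row with $pA=0$. Then $pK\ne0$ because $A_K$ is nonsingular, and averaging the last line of \eqref{par} gives $\M\{\nu\}=0$. So \textbf{C2} holds. Therefore $\theta$ and the unmeasured state $x_2$ are recovered asymptotically for every $\delta\in\AP$.

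\section{Conclusion}

For asymptotically almost periodic regressors and uncorrelated almost periodic perturbations, exact estimation was shown to be possible precisely under finite excitation, and possible with a linear law precisely under persistent excitation. For vanishing regressors, the minimax rate for quasi-periodic perturbations was found in the smooth case, and robust rejection of $k$ harmonics was shown to take time exponential in $k$. No rate was established for the fixed-order law. Whether a deterministic law of fixed order can attain the rates of Theorem 3 remains open.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

{\it Proof of Proposition 1.} When $\varphi\in\AAP$, write $\varphi=\varphi_a+\varphi_0$ with $\varphi_a\in\AP$ and $\varphi_0\in C_0$.

(i) Here $G(t)\to\M\{\varphi_a\varphi_a^\T\}$. By \textbf{F3}, $\liminf|G(t)v|=0$ exactly when $\varphi_a^\T v\equiv0$. For such $v\ne0$, \textbf{E} asks that $\varphi^\T v\not\equiv0$. For the other $v$ this is automatic by \textbf{F1}. Hence \textbf{E} is equivalent to $\varphi\in\FE$.

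(ii) The least eigenvalue of $G(t)$ has a positive lower limit, so \textbf{E} is vacuous.

(iii) The matrix $G(t)$ converges. Failure of \textbf{E} gives $v\ne0$ with $G(t)v\to0$ and $\varphi^\T v\in\AP$. The pairs $(\theta,w)=(v,0)$ and $(0,\varphi^\T v)$ both meet \textbf{C1--C2} and give the same data. \hfill$\blacksquare$

\medskip
{\it Proof of Theorem 1.} \emph{Step 1: a fixed $\ell_*$ satisfies \eqref{test} for all large $t$.}
Let $V=\{v:\varphi^\T v\in\AAP\}$. On this subspace the decomposition $\varphi^\T v=a_v+g_v$, with $a_v\in\AP$ and $g_v\in C_0$, is unique and linear in $v$. Applying \textbf{F1} to a basis of $V$ gives integers $\ell_k\to\infty$ with $\|a_v-a_v(\cdot+\ell_k)\|\to0$ for all $v\in V$. Put $\psi_k=\varphi-\varphi(\cdot+\ell_k)$.

Suppose that every $\ell_k$ violates \eqref{test} at arbitrarily large times. Then there are $t_k\to\infty$, unit vectors $v_k$ and $s_k\ge\ell_k$ such that
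\begin{equation}\label{fail}
\begin{aligned}
\int_0^{\ell_k}e^{-s}(\psi_k^\T v_k)^2ds&+\ell_k|G(t_k)v_k|^2\\
&<\ell_k^{-1}+900(\psi_k^\T(s_k)v_k)^2.
\end{aligned}
\end{equation}
Pass to a subsequence with $v_k\to v$. The right-hand side and $G$ are bounded, so $G(t_k)v\to0$. By \textbf{E}, $v\in V$ and $g_v\not\equiv0$. Moreover,
\begin{equation*}
\begin{aligned}
\psi_k^\T v_k-g_v={}&\psi_k^\T(v_k-v)+a_v-a_v(\cdot+\ell_k)\\
&-g_v(\cdot+\ell_k)
\end{aligned}
\end{equation*}
tends to zero uniformly. Hence the right-hand side of \eqref{fail} tends to zero, while the integral tends to $\int_0^\infty e^{-s}g_v^2ds>0$. This contradiction gives $\ell_*$ and $t_*\ge4\ell_*$. For $t\ge t_*$ the law therefore uses some $\ell\le\ell_*$.

\emph{Step 2: the learned filter works on $[0,\ell]$.}
Fix $t\ge t_*$. Let $\mu_*\in\mathcal M[\ell_*,T]\subset\mathcal M[\ell,T]$ attain $\varepsilon=\varepsilon_w(t)$. Put $\bar w=w-w(\cdot+\ell)$ and $v_j=\theta-\vartheta_j$. Then $r_j=\bar w+\psi^\T v_j$ and
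\begin{equation}\label{a2}
\|(1-\mu_*)\bar w\|_{[0,2T]}\le2\varepsilon.
\end{equation}
By \eqref{test},
\begin{equation}\label{a3}
\rho_j:=\|\psi^\T v_j\|_{[\ell,3T]}\le|v_j|_\Phi/30.
\end{equation}
The filter $\mu_*$ gives a value at most $2\varepsilon+3\rho_j$ in the minimization in \eqref{law}, and so does $\mu_j$. Consequently,
\begin{equation}\label{a4}
\|(1-\mu_j)\bar w\|_{[\ell,2T]}\le2\varepsilon+6\rho_j.
\end{equation}
The filters commute, so
\begin{equation*}
(1-\mu_j)\bar w=(1-\mu_j)(1-\mu_*)\bar w+\mu_*(1-\mu_j)\bar w.
\end{equation*}
At a point $s\in[0,\ell]$, the first term uses only values covered by \eqref{a2}. The second uses only values covered by \eqref{a4}. Hence
\begin{equation*}
\|(1-\mu_j)\bar w\|_{[0,\ell]}\le6\varepsilon+2(2\varepsilon+6\rho_j).
\end{equation*}
Also $\|\mu_j\psi^\T v_j\|_{[0,\ell]}\le2\rho_j$. Therefore
\begin{equation}\label{a5}
z-\mu_jr_j=\psi^\T\theta+\xi_j,\quad\|\xi_j\|_{[0,\ell]}\le10\varepsilon+14\rho_j.
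\end{equation}

\emph{Step 3: contraction.}
Substitution of \eqref{a5} into \eqref{law} gives
\begin{equation*}
-\Phi v_{j+1}=\int_0^\ell e^{-s}\psi\,\xi_j\,ds+\ell\,G^\T(h-G\theta).
\end{equation*}
Multiply by $v_{j+1}^\T$ and use the Cauchy--Schwarz inequality, \eqref{ext} and \eqref{a3}:
\begin{equation*}
|v_{j+1}|_\Phi\le10\varepsilon+\sqrt\ell\,\beta_w+\tfrac12|v_j|_\Phi.
\end{equation*}
Since $v_0=\theta$ and $\Phi\ge\ell_*^{-1}I_n$, it follows that
\begin{equation*}
|\tilde\theta(t)|\le\sqrt{\ell_*}\big(20\varepsilon+2\sqrt{\ell_*}\,\beta_w+2^{-t}|\theta|_\Phi\big).
\end{equation*}
Together with $\Phi\le(4+\ell_*\|\zeta\|^2)\|\varphi\|^2I_n$, this proves S1.

If $w\in\AP$, take as $\mu$ the unit mass at an $\epsilon$-almost period $\tau\ge\ell_*$. Then $\varepsilon_w(t)\le\epsilon$ for $t\ge4\tau$. This and Proposition 1 prove S2. Statement S3 follows from $\varepsilon_w\le\varepsilon_{w_0}+3\|w_1\|$ and $\beta_w\le\beta_{w_0}+\|\zeta\|\|w_1\|$. \hfill$\blacksquare$

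\medskip
{\it Proof of Theorem 2.} \textbf{S1)} The perturbations meeting \textbf{C1--C2} form a Banach space $X$ under the uniform norm. By Plancherel's identity,
\begin{equation*}
\int_\R\Big|\frac1t\int_0^t\zeta(s)e^{i\omega s}ds\Big|^2d\omega\le\frac{2\pi\|\zeta\|^2}{t}.
\end{equation*}
Summing over $t=j^2$ shows that, for almost every $\omega$, the inner average tends to zero along the squares. Since $\zeta$ is bounded, it then does so along all $t$. Thus $\cos\omega t$ and $\sin\omega t$ belong to $X$ for almost every $\omega$. Call these frequencies admissible.

Suppose a linear law ensures \eqref{goal}. Taking $\theta=0$ gives $b_t\to0$ and $L_kw\to0$ for all $w\in X$, as $k\to\infty$ through the integers. By the uniform boundedness principle, $|L_kw|\le B\|w\|$ on $X$, with $B$ independent of $k$.

Every $f\in C[0,k]$ extends to an element of $X$ of the same norm. To see this, choose $P>k$ such that all nonzero multiples of $\pi/P$ are admissible, which is true for almost every $P$. Join $f(k)$ linearly to $f(P)=-f(0)$, and continue by $f(s+P)=-f(s)$. The result has zero mean and lies in $X$ by Fej\'er's theorem. Therefore $\|L_k\|\le B$ on $C[0,k]$.

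A smooth compactly supported $g$ on $\R$ equals $\int\hat g(\omega)e^{i\omega s}d\omega$ with $\hat g\in L_1$. By dominated convergence,
\begin{equation*}
L_kg=\int\hat g(\omega)L_k[e^{i\omega\cdot}]\,d\omega\to0.
\end{equation*}
The restrictions of such $g$ are dense in $C_0$, so $L_k[\varphi^\T v]\to0$. But \eqref{goal} for $\theta=v$, $w=0$ requires the limit $v\ne0$.

Now let $\zeta=\varphi\in\AAP$. By \textbf{F3}, $\varphi\in\PE$ exactly when $\M\{\varphi_a\varphi_a^\T\}>0$. In that case the linear law $G^{-1}h$, defined for large $t$, ensures \eqref{goal}. Otherwise $\varphi^\T v\in C_0$ for some $v\ne0$.

\textbf{S2)} Suppose such a law exists. The data are built in stages. At stage $k\ge0$ there are a signal $y_k\in\AP$ and a regressor defined on $[0,t_k]$ with
\begin{equation*}
|\varphi|\le1,\quad\varphi(0)=\varphi(t_k)=0,\quad\int_0^{t_k}|\varphi|\,ds\le2^{-k}t_k.
\end{equation*}
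Start with $t_0=1$, $y_0=0$ and any such $\varphi\not\equiv0$.

Take $P\ge2t_k$ such that no nonzero multiple of $2\pi/P$ is a frequency of $y_k$. This excludes only countably many $P$. Define two $P$-periodic signals. The signal $q$ equals $\varphi$ on $[0,t_k]$ and zero on $[t_k,P]$. The signal $p$ equals zero on $[0,t_k]$ and one full period of a unit sine on $[t_k,P]$. Then $pq=0$, $\M\{py_k\}=0$ and $\M\{p^2\}\ge1/4$. Put
\begin{equation*}
\begin{gathered}
\bar\varphi=q+2^{-k}p,\qquad y_{k+1}=y_k+\alpha p,\\
\alpha=2^{-k}+2^k\,\M\{q(q-y_k)\}/\M\{p^2\}.
\end{gathered}
\end{equation*}
Direct substitution gives $\M\{\bar\varphi(y_{k+1}-\bar\varphi)\}=0$. Since $\M\{q(q-y_k)\}=O(1/P)$, a large $P$ gives $|\alpha|\le2^{1-k}$.

The data $(y_{k+1},\bar\varphi)$ meet \textbf{C1--C2} with $\theta=1$. So the law returns a value above $1/2$ at some positive multiple $t'_k$ of $P$. Continue $\varphi$ as $\bar\varphi$ up to $t'_k$. Then continue it by zero up to a time $t_{k+1}>t'_k$ large enough for the next stage.

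The uniform limit $y=\lim y_k$ is almost periodic and equals $y_{k+1}$ on $[0,t_{k+1}]$. For $t\in[t_k,t_{k+1}]$,
\begin{equation*}
\int_0^t|\varphi|\,ds\le(1+t/P)2^{-k}t_k+2^{-k}t\le3\cdot2^{-k}t.
\end{equation*}
Hence $(y,\varphi)$ meets \textbf{C1--C2} with $\theta=0$ and $w=y$. By causality, $\hat\theta(t'_k)>1/2$ for all $k$, which contradicts \eqref{goal}. \hfill$\blacksquare$

\medskip
{\it Proof of Theorem 3.} \textbf{S1)} Let $\omega_1,\dots,\omega_k$ be the frequencies of $w$. Let $X$ be the real space of sequences on $\Z$ spanned by $\cos(\omega_i\ell_*j)$ and $\sin(\omega_i\ell_*j)$, and let $\kappa=\dim X\le2k$. The shift $S$ acts invertibly on $X$, and its eigenvalues have modulus one. Let $e_j\in X^*$ be evaluation at $j$. By the Cayley--Hamilton theorem, any $\kappa$ consecutive $e_j$ form a basis of $X^*$. Put $N=30^\kappa$ and
\begin{equation*}
B_i=\mathrm{conv}\{\pm e_j:i\le j<N+\kappa\},\quad0\le i\le N.
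\end{equation*}

First the growth of these bodies is bounded. For $0\le q<N+\kappa$, write the remainder of $x^q$ modulo the characteristic polynomial of $S^{-1}$ in Newton's interpolation form. Its divided difference of order $l$ has modulus at most $\binom ql$. The coefficients of the accompanying product of $l$ linear factors have absolute sum at most $2^l$. So the coefficients of the remainder have absolute sum at most
\begin{equation*}
\sum_{l<\kappa}\binom ql2^l\le(2q+1)^{\kappa-1}\le(4N)^\kappa.
\end{equation*}
Since $e_{N+\kappa-1-q}=e_{N+\kappa-1}S^{-q}$, this gives $B_0\subset(4N)^\kappa B_N$. Hence
\begin{equation}\label{vol}
\mathrm{vol}\,B_0/\mathrm{vol}\,B_N\le(4N)^{\kappa^2}<2^{7\kappa^3}.
\end{equation}

If $e_i\notin2B_{i+1}$, the set $\frac23e_i+\frac13B_{i+1}$ lies in $B_i$ and is disjoint from $B_{i+1}$. Then $\mathrm{vol}\,B_i\ge(1+3^{-\kappa})\mathrm{vol}\,B_{i+1}$. If this held for all $i<N$, the ratio in \eqref{vol} would be at least $2^{10^\kappa}\ge2^{10\kappa^3}$, which is impossible. So $e_i\in2B_{i+1}$ for some $i$. Composing with $S^{-i}$ yields
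\begin{equation*}
e_0=\sum_{j=1}^{2N}a_je_j,\qquad\sum_j|a_j|\le2.
\end{equation*}
For every $s$, the sequence $j\mapsto w(s+j\ell_*)$ belongs to $X$. Hence the measure with masses $a_j$ at $j\ell_*$ satisfies $\mu w=w$. It lies in $\mathcal M[\ell_*,t/4]$ once $t\ge8\cdot900^k\ell_*$.

\textbf{S2)} Assume without loss of generality that $|\omega_1|\ge1$. Let $P\in[\ell_*,\ell_*+1]$ be a multiple of $1/|\omega_1|$. For each integer $N\ge1$, Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le N^{d-1}$ such that $\tau=qP$ satisfies $\tau\omega\in\Z^d+\xi$ with $\max_i|\xi_i|\le1/N$. For fixed $s$, the function $H(x)=f(\omega s+x\xi)$ has $|H^{(m)}|\le(d/N)^m$, and $H(j)=w(s+j\tau)$ for integer $j$.

Apply Richardson extrapolation to $x=0$ from the nodes $5^j$, $0\le j<m$. Its weights are the Lagrange coefficients
\begin{equation*}
a_j=\prod_{0\le i<m,\ i\ne j}(1-5^{j-i})^{-1}.
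\end{equation*}
Each factor with $i<j$ has modulus at most $1/4$. The product of the others is at most $(1-\sum_{l\ge1}5^{-l})^{-1}=4/3$. Thus $\sum|a_j|\le16/9<2$. By the interpolation remainder formula, the measure with masses $a_j$ at $5^j\tau$ satisfies
\begin{equation*}
\|w-\mu w\|\le5^{m^2}(d/N)^m.
\end{equation*}
Take the largest $N$ with $5^{m-1}(\ell_*+1)N^{d-1}\le t/4$. The bounded range of $t$ where no such $N$ exists is covered by $\varepsilon_w\le1$.

\textbf{S3)} The argument is Maurey's random sampling method. Fix a unit vector $v$, and put $g=\varphi^\T v$ and $\gamma=1/(4\Gamma)$. Approximate $g$ uniformly by a smooth compactly supported function and truncate its Fourier integral. This gives constants $R,W>0$ and a random pair $(\omega,p)$ with $|\omega|\le W$ such that
\begin{equation*}
\bar g(s)=R\,\mathbb E\cos(\omega s+p),\qquad\|g-\bar g\|\le\gamma/3.
\end{equation*}
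Let $w_0\in\mathcal H_k$ be the average of $k$ independent copies of $R\cos(\omega s+p)$. By Hoeffding's inequality, for each $s$ the event $|w_0(s)-\bar g(s)|>\gamma/3$ has probability at most $2\exp(-k\gamma^2/(18R^2))$.

The difference $w_0-\bar g$ is $2RW$-Lipschitz. Take a union bound over a grid in $[0,t]$ of step $\gamma/(6RW)$. With $c_2=\gamma^2/(36R^2)$, $t\le e^{c_2k}$ and $k$ large, some realization satisfies $\|g-w_0\|_{[0,t]}\le\gamma$.

Let $w_1=g-w_0$ on $[0,t]$, continued as a constant. The pairs $(\theta,w)=(v,0)$ and $(0,w_0+w_1)$ give the same data on $[0,t]$. So \eqref{gain} would imply $1\le1/2+\Gamma\gamma=3/4$.

\textbf{S4)} Extend the restriction of the same $g$ to $[0,t]$ to a function $g_t$ supported in $(-1,t+1)$, with $C^m$-norm bounded independently of $t$. Put
\begin{equation*}
N=\lceil(t+2)^{1/(d-1)}\rceil,\quad\omega'=(N^{-1},\dots,N^{-(d-1)}),
\end{equation*}
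and $\omega=(1,\omega')$. Consider the tube
\begin{equation*}
\begin{aligned}
U=\{(x_1,x'):\ &-1<x_1<t+1,\\
&|x'-x_1\omega'|_\infty<1/(2N)\}.
\end{aligned}
\end{equation*}
Its integer translates are disjoint. Indeed, an integer difference $(j_1,j')$ of two points of $U$ has $|j_1|<N^{d-1}$ and $|j'-j_1\omega'|_\infty<1/N$. Suppose $j_1\ne0$, and let $N^l$ be the largest power of $N$ dividing it. Then $l\le d-2$, and the entry $j_1N^{-l-1}$ of $j_1\omega'$ is at least $1/N$ away from $\Z$, a contradiction. So $j_1=0$ and $j'=0$.

Fix a smooth function $\varrho$ supported in $(-1/2,1/2)^{d-1}$ with $\varrho(0)=1$. Let $f$ be the $\Z^d$-periodization of
\begin{equation*}
\alpha\,g_t(x_1)\,\varrho\big(N(x'-x_1\omega')\big),\qquad\alpha=c'N^{-m}.
\end{equation*}
For a small $c'\in(0,1]$ independent of $t$, the signal $w(s)=f(\omega s)$ belongs to $\mathcal Q_{d,m}$. It equals $\alpha g(s)$ on $[0,t]$. The pairs $(\alpha v,0)$ and $(0,w)$ give the same data there, so one of the two errors is at least $\alpha/2$. \hfill$\blacksquare$

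\medskip
{\it Proof of Theorem 4.} With probability one,
\begin{equation}\label{as}
\begin{gathered}
\liminf_{k\to\infty}\|D_kw\|=0,\\
\frac1k\sum_{j=1}^k|D_kw(\sigma_{kj})|^2-\M\{|D_kw|^2\}\to0.
\end{gathered}
\end{equation}
For the first relation, \textbf{F1} shows that the real $\epsilon$-almost periods fill a fraction of $[t_k,2t_k]$ that is bounded away from zero for large $k$. The second Borel--Cantelli lemma then applies. For the second relation, condition on $\tau_k$. By Hoeffding's inequality and the first Borel--Cantelli lemma, the sample mean differs from its conditional expectation by $o(1)$ almost surely. This expectation is an average of means over intervals of length $t_k$. By \textbf{F2--F3}, it differs from $\M\{|D_kw|^2\}$ by $o(1)$ uniformly in $\tau_k$.

Fix an outcome satisfying \eqref{as}. By \textbf{C2}, $\liminf Q_k(\theta)=0$. Since $Q_k\ge1/k$, the selected indices tend to infinity, and along them the minimizers $\vartheta_k$ satisfy $Q_k(\vartheta_k)\to0$.

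Put $v_k=\theta-\vartheta_k$ and $\alpha_k=1/\max\{1,|v_k|\}$. Take any subsequence of the selected indices with $\alpha_k\to\alpha$ and $\alpha_kv_k\to v$. Then
\begin{equation*}
\alpha_k(y-\varphi^\T\vartheta_k)\to\alpha w+\varphi^\T v\quad\text{uniformly}.
\end{equation*}
The third term of \eqref{Q} and \textbf{C2} give $G(t_{k+1})v\to0$, so $\varphi^\T v\in C_0$. The second term and \eqref{as} then give $\M\{|\alpha D_kw|^2\}\to0$. By \textbf{F2--F3}, this implies $\|\alpha D_kw\|\to0$. The first term now gives $\varphi^\T(s_i)v=0$ for all $i$, so $v=0$. Since $|\alpha_kv_k|=\min\{1,|v_k|\}$, the selected $v_k$ tend to zero. \hfill$\blacksquare$

\medskip
{\it Proof of Theorem 5.} \textbf{S1)} Theorem 1 gives $\hat\theta\to\theta$. As $\Omega$ is bounded, \eqref{par} yields $\|\hat\nu-\nu\|_{[t/4,t]}\to0$. By \textbf{F1}, the minimum in \eqref{obs} tends to zero. So does $\|\nu-\nu(\cdot+\tau)\|_{[t/4,3t/4]}$.

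For large $t$, every real point can be moved into $[t/4,3t/4]$ by an $\epsilon$-almost period of $\nu$. This changes $\nu-\nu(\cdot+\tau)$ by at most $2\epsilon$. Hence
\begin{equation}\label{per}
\|\nu-\nu(\cdot+\tau)\|\to0.
\end{equation}
Since $e_a$ is bounded on $\R$, the last line of \eqref{par} implies
\begin{equation*}
\begin{aligned}
(I-\Pi_0)e_a(t)={}&\int_0^\infty e^{As}\Pi_-K\nu(t-s)\,ds\\
&-\int_0^\infty e^{-As}\Pi_+K\nu(t+s)\,ds.
\end{aligned}
\end{equation*}
Both kernels decay exponentially and $\tau\to\infty$. Comparison with \eqref{obs}, using \eqref{per}, gives $\hat e-(I-\Pi_0)e_a\to0$. Finally,
\begin{equation*}
\hat x-x=\Omega\tilde\theta-e^{A_Kt}\eta+e_a-\hat e=\Pi_0e_a+o(1).
\end{equation*}

\textbf{S2)} Suppose such an observer exists. Taking $x\equiv0$ gives $b_t\to0$ and $L_k\delta\to0$ for all $\delta\in\AP$. So the maps $L_k$ are uniformly bounded on $\AP$. Extend them to complex signals, and let $A\xi=\lambda\xi$ with $\xi\ne0$ and $\mathrm{Re}\,\lambda>0$. Convergence for $x=e^{\lambda t}\xi$ and $\delta=0$ implies $L_k[Ce^{\lambda(\cdot-k)}\xi]\to\xi$. However, for $s\le k$,
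\begin{equation*}
e^{\lambda(s-k)}=\int_\R\frac{\lambda\,e^{-i\omega k}}{\pi(\lambda^2+\omega^2)}\,e^{i\omega s}\,d\omega.
\end{equation*}
By dominated convergence the same limit is zero, a contradiction. \hfill$\blacksquare$

\end{document}
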